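# Logarithmically Many Test Vectors Give Second-Order Local Approximation on Every Irreducible Markov Chain

Claude

*Autonomous unpublished manuscript*

**Key Words:** Algebraic multigrid, test vectors, policy evaluation, perturbation of Markov chains, basis functions.

## Abstract

Adaptive multigrid methods assume that a few test vectors can represent all slowly converging errors locally. We prove a form of this assumption for every irreducible Markov chain on $n$ states. There are $\lceil\log_2 n\rceil$ test vectors such that every function is close, over the successors of each state, to an affine combination of them. Averaged under the stationary distribution, the error is $O(\log^{5/2}n)$ times the mean absolute Bellman residual. No reversibility, mixing or geometric assumption is made, and the number of vectors is optimal for a polylogarithmic bound up to a factor $O(\log\log n)$.

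Consequently, a model with entrywise relative error $\varepsilon\le c/\log^{5/2}n$ that is exact on the test vectors preconditions the Bellman equation at every discount factor. Its stationary probabilities have relative error $O(\varepsilon\log^{5/2}n)$, where the classical bound is of order $\varepsilon n$. We also obtain a finite-horizon version for aperiodic chains, and reward-independent basis functions whose expected mean approximation error does not grow with the horizon.

## 1. Introduction

Policy evaluation is a basic step of Reinforcement Learning (RL), and its standard iterations slow down as the discount factor approaches 1. Ziv and Shimkin (2005) proposed to accelerate them by Algebraic Multigrid (AMG). They left the construction of the hierarchy as the central open issue and made two suggestions. One was that a rough estimate of the system matrix should be enough for the setup. The other was that aggregates formed by temporal proximity, and AMG coarsening more generally, might supply good basis functions.

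Both suggestions meet an obstacle. A relative error $\varepsilon$ in the transition probabilities can change stationary probabilities by a relative amount of order $n\varepsilon$ (O'Cinneide, 1993). Functions that are constant on aggregates approximate a value function with an error that can grow with the horizon. The usual remedy in AMG is to require exactness on a few *test vectors*. A chain may have very many slow modes, however, and it is not evident that a few vectors can stand for all of them.

We show that logarithmically many always can. For every irreducible chain $P$ with stationary distribution $q$, and every $m\ge1$, there are functions $f_1,\dots,f_m$ such that **every** function $e$ satisfies

$$\sum_s q(s)\min_{c,\beta}\sum_{s'}P(s,s')\Big|e(s')-c-\sum_j\beta_jf_j(s')\Big|\;\le\;120\,m^{3/2}n^{1/m}\ln n\,\sum_sq(s)\,|e(s)-Pe(s)| .$$

On a grid, with the coordinates as test vectors, the left side measures all second differences of $e$ and the right side measures only its Laplacian. The inequality is thus an $L^1$ estimate of Calderón–Zygmund type on a state space with no given geometry. The exponent $1/m$ cannot be lowered below $1/(m+1)$. The estimate shows that both suggestions become valid once test vectors are added, in the senses made precise in Section 5.

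Test vectors underlie smoothed aggregation (Vaněk, Mandel & Brezina, 1996) and bootstrap AMG (Brandt et al., 2014), which has been applied to Markov chains by Bolten et al. (2011). We know of no earlier bound on how many are needed for an arbitrary chain. Convergence theory for nonsymmetric AMG takes approximation properties as hypotheses (Manteuffel & Southworth, 2019). Cohen et al. (2017) precondition directed Laplacians using a notion of approximation that entrywise closeness does not imply.

In RL, models that are exact on a set of functions are called value equivalent (Grimm et al., 2020). Rakhsha et al. (2024) correct an approximate model in this way, with bounds that depend on how well the functions approximate the value function globally. Here one small set serves all rewards, because only local approximation is needed. The closest analytic result we know is due to Owhadi and Zhang (2007). They show that solutions of elliptic equations gain a derivative in harmonic coordinates, under a Cordes-type condition. No such condition is needed here.

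Sections 2 and 3 give background and notation. Section 4 proves the estimate, Section 5 applies it, and Section 6 gives lower bounds and an example.

## 2. Test Vectors in Multigrid

Relaxation leaves an error whose residual is small relative to the error itself, and the coarse level must represent that error. In aggregation methods the states are divided into groups. The coarse space consists of the functions that coincide on each group with a linear combination of the test vectors, with coefficients that vary between groups. Plain aggregation uses only the constant vector.

The classical convergence argument combines a *smoothing property* of the relaxation with an *approximation property* of the coarse space (Hackbusch, 1985). The latter bounds the distance from any vector to the coarse space by a multiple of its residual. For differential operators it comes from elliptic regularity. Our estimate takes the place of that regularity.

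## 3. MDPs and Local Approximation

Let $P$ be an irreducible stochastic matrix on a set $S$ of $n\ge2$ states, with stationary distribution $q$. Write $\|e\|=\sum_sq(s)|e(s)|$, and use the same symbol for the induced operator norm, so that $\|P\|=1$. For $\gamma\in[0,1)$ put $A=I-\gamma P$. The value function of a reward $g$ is $v=A^{-1}g$. Since $(I-P)e=Ae-(1-\gamma)Pe$ and $\|A^{-1}\|\le1/(1-\gamma)$,

$$\|(I-P)e\|\le2\|Ae\|. \tag{1}$$

An advantage of this norm is that it also controls optimal value functions.

**Lemma 1.** *Let $P$ be the transition matrix of a stationary policy in a finite Markov Decision Process (MDP) with rewards in $[-1,1]$. For every $\gamma$, both the value function of that policy and the optimal value function satisfy $\|(I-P)v\|\le4$.*

**Proof.** Both satisfy $|v|\le1/(1-\gamma)$ and $v\ge g+\gamma Pv$, where $g$ is the mean reward of the policy. Hence $(I-P)v\ge-2$. This function has $q$-mean zero, so its norm is twice that of its negative part. □

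For test vectors $F=(f_1,\dots,f_m)$ define the seminorms

$$|e|_s=\min_{c\in\mathbb R}\sum_{s'}P(s,s')|e(s')-c|,\qquad d_s(e,F)=\min_{\beta\in\mathbb R^m}|e-\beta\cdot F|_s,\qquad R_F(e)=\sum_sq(s)\,d_s(e,F).$$

Let $\Lambda(F)$ be the least constant such that $R_F(e)\le\Lambda(F)\|(I-P)e\|$ for all $e$. By linear programming duality,

$$d_s(e,F)=\max\{\,w\cdot e:\ |w|\le P(s,\cdot),\ \ w\cdot\mathbf 1=0,\ \ w\cdot f_j=0\text{ for all }j\,\}. \tag{2}$$

Let $h_y(x)$ be the expected hitting time of $y$ from $x$, with $h_y(y)=0$. The mean return time to $y$ is $1/q(y)$, so

$$(I-P)h_y=\mathbf 1-\mathbf 1_y/q(y),\qquad\|(I-P)h_y\|\le2. \tag{3}$$

If $r=(I-P)e$, then $e+\sum_yq(y)r(y)h_y$ is annihilated by $I-P$ and is therefore constant. It follows that

$$\Lambda(F)\le\max_yR_F(h_y). \tag{4}$$

## 4. The Second-Order Estimate

Put $\Lambda_{n,m}=120\,m^{3/2}n^{1/m}\ln n$. Write $\Lambda_n$ for its value at $m=\lceil\log_2n\rceil$, so that $\Lambda_n=O(\log^{5/2}n)$. The algorithm below finds a badly approximated hitting-time function and mixes a random multiple of it into one test vector.

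**Table 1: Construction of $m$ test vectors**

1. Set $f_1=\dots=f_m=0$ and $\eta=1/(2n^2)$.
2. If $R_F(h_y)\le\Lambda_{n,m}$ for all $y$, return $F$. Otherwise take a $y$ that violates this bound.
3. Draw $j$ uniformly from $\{1,\dots,m\}$, and independently a standard Cauchy variable $z$.
4. Set $f_j:=(f_j+\eta z\,h_y)/(1+\eta|z|)$ and go to step 2.

Step 2 consists of $n^2$ least-absolute-deviation regressions in $m+1$ unknowns.

**Theorem 1.** *For every irreducible $P$ and every $m\ge1$, the algorithm stops after at most $3mn^2$ updates in expectation. Its output satisfies $\Lambda(F)\le\Lambda_{n,m}$.*

The proof follows the average local volume spanned by the test vectors. We show that this quantity is bounded, and that each update increases it in expectation.

### 4.1 A transport inequality

The next lemma is in the spirit of the Alexandrov–Bakelman–Pucci estimate (see Kuo & Trudinger, 1990, for difference equations). Its cells are those of semi-discrete optimal transport (Aurenhammer, Hoffmann & Aronov, 1998). Hino (2013) proves a related bound on the local dimension of martingales on self-similar fractals.

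**Lemma 2.** *For any $F:S\to\mathbb R^m$ there are compact sets $C_s\subset[-1,1]^m$, each of volume at least $2^m/n$, such that $\sigma(s)=\max_{\omega,\omega'\in C_s}|(\omega-\omega')\cdot F|_s$ satisfies*

$$\sum_sq(s)\sigma(s)\le2\sum_j\|(I-P)f_j\|.$$

**Proof.** Let $\omega$ be uniform on the cube, and for $u\in\mathbb R^S$ put

$$\Psi(u)=\frac1n\sum_su(s)+\mathbb E\max_s\big(\omega\cdot F(s)-u(s)\big).$$

This continuous function is unchanged when a constant is added to $u$. It is at least $\frac1n\sum_su(s)-\min_su(s)$ minus a constant, so it has a minimizer $u$. Let $C_s$ be the set of $\omega$ for which $s$ attains the maximum, ties included.

Lowering $u(s)$ by $t>0$ lowers the first term by $t/n$. It raises the maximum by at most $t$, and only for those $\omega$ at which $s$ was within $t$ of the maximum. These $\omega$ must therefore have probability at least $1/n$. Letting $t\to0$ gives $\Pr(C_s)\ge1/n$.

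For $\omega\in C_s$, the function

$$B_\omega(s')=u(s')-u(s)-\omega\cdot(F(s')-F(s))$$

is nonnegative. So for $\omega,\omega'\in C_s$,

$$|(\omega-\omega')\cdot(F(s')-F(s))|=|B_{\omega'}(s')-B_\omega(s')|\le B_\omega(s')+B_{\omega'}(s').$$

Averaging over $s'\sim P(s,\cdot)$ gives

$$\sigma(s)\le2(Pu-u)(s)+2\sum_j|(f_j-Pf_j)(s)|.$$

The first term on the right has $q$-mean zero. □

For $m=1$, each $C_s$ contains two points at distance at least $2/n$. Hence

$$\sum_sq(s)|e|_s\le n\|(I-P)e\|\quad\text{for all }e. \tag{5}$$

### 4.2 Local volumes

In a finite-dimensional space with a seminorm, define

$$\operatorname{vol}(x_1,\dots,x_m)=\max\big|\det(\ell_i(x_j))_{i,j}\big|,$$

where $\ell_1,\dots,\ell_m$ range over linear functionals dominated by the seminorm. The empty list has volume 1. This is a standard normed volume (cf. Gromov, 1983), and it is a seminorm in each argument. Determinants of local forms are also used by Kleiner (2010) to count harmonic functions.

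**Lemma 3.** *Let $V=\operatorname{vol}(x_1,\dots,x_m)$, and let $W_j$ be the volume of the list with $x_j$ omitted. Then*

*(i) $V\ge W_j\operatorname{dist}(x_j,\operatorname{span}\{x_i:i\ne j\})$;*

*(ii) if $V>0$, then $\sum_jW_j\ge\sqrt m\,V^{1-1/m}$.*

**Proof.** For (i), use Hahn–Banach to choose one functional that vanishes on the other $x_i$ and equals the distance at $x_j$. Expand the determinant along its row.

For (ii), let $M=(\ell_i(x_j))$ attain $V$. Its adjugate has determinant of modulus $V^{m-1}$, and the entries in row $j$ of the adjugate have modulus at most $W_j$. Hadamard's inequality gives $V^{m-1}\le\prod_j(\sqrt m\,W_j)$. Now apply the arithmetic–geometric mean inequality. □

Cauchy coefficients are familiar from $\ell_1$ sketching (Indyk, 2006). Here they are used because a small symmetric perturbation then produces a gain of first order.

**Lemma 4.** *Let $N$ be a seminorm, $N(x)=1$, and $D=\min_cN(b-cx)$. If $z$ is standard Cauchy, then $\mathbb E\ln N(x+zb)\ge\frac18\min(D,1)$.*

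**Proof.** Choose a functional $\ell$ with $|\ell|\le N$ and $\ell(x)=1$, and put $\beta=\ell(b)$. Then $N(x+zb)\ge\max(|1+z\beta|,|z|D)$, so

$$\ln N(x+zb)\ge\ln|1+z\beta|+\ln_+\frac{D}{|\beta+1/z|}.$$

By the Poisson formula, the first term has mean $\frac12\ln(1+\beta^2)\ge0$. If $|\beta|\ge1$, this already exceeds $1/8$.

Otherwise put $\delta=\min(D,1)$. The variable $1/z$ is standard Cauchy, with density at least $1/(5\pi)$ on $[-2,2]$. The second term therefore has mean at least

$$\frac1{5\pi}\int_{-\delta}^{\delta}\ln\frac{\delta}{|t|}\,dt=\frac{2\delta}{5\pi}\ge\frac\delta8.\qquad\square$$

### 4.3 Proof of Theorem 1

By (4), only the number of updates needs proof. By (3) and convexity, $\|(I-P)f_j\|\le2$ throughout the algorithm.

*The potential.* For each $s$, give $\mathbb R^S\times\mathbb R^m$ the seminorm

$$\|(e,a)\|_s=|e|_s+\rho_s\|a\|_\infty,\qquad\rho_s=\frac1{nq(s)}.$$

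Let $x_j=(f_j,a_j)$, where $a_j$ is the $j$-th unit vector. Let $V_s$ and $W_{s,j}$ be the volumes of Lemma 3 for these vectors in this seminorm. The distance from $x_j$ to the span of any of the others is at least $\rho_s$. Hence $V_s\ge\rho_sW_{s,j}$ and $V_s\ge\rho_s^m>0$. Define

$$\Phi=\sum_sq(s)V_s^{1/m}.$$

*The potential is bounded.* Let $M=(\ell_i(x_j))$ attain $V_s$, and take $C_s$ from Lemma 2. As $\omega$ ranges over $C_s$, each coordinate of $M\omega$ varies by at most $\sigma(s)+2\rho_s$. Comparing Lebesgue volumes gives $V_s\,2^m/n\le(\sigma(s)+2\rho_s)^m$. Since $\sum_sq(s)\rho_s=1$, Lemma 2 yields

$$\Phi\le n^{1/m}(2m+1)\le\bar\Phi:=3m\,n^{1/m}. \tag{6}$$

*The effect of an update at one state.* Fix $s$ and $j$, and use primes for updated quantities. Let $N(x)$ be the volume with $x_j$ replaced by $x$, and put $b=(h_y,0)$.

Changing the sign of the $j$-th coordinate of $\mathbb R^m$ is an isometry that fixes $x_i$ for $i\ne j$. So $t\mapsto N((f_j',ta_j))$ is even and convex, and hence nondecreasing for $t\ge0$. Comparing $t=1$ with $t=1/(1+\eta|z|)$ gives

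$$V_s'\ge\frac{N(x_j+\eta zb)}{1+\eta|z|}. \tag{7}$$

By Lemma 3(i), $N(b-cx_j)\ge W_{s,j}\,d_s(h_y,F)$ for every $c$. Put

$$\delta_{s,j}=d_s(h_y,F)\,W_{s,j}/V_s .$$

By (3) and (5), $d_s(h_y,F)\le2n/q(s)$. Since $W_{s,j}/V_s\le nq(s)$, we have $\eta\delta_{s,j}\le1$. Lemma 4, applied to the seminorm $N/V_s$ and the vector $\eta b$, now gives

$$\mathbb E_z\ln\big(N(x_j+\eta zb)/V_s\big)\ge\eta\delta_{s,j}/8. \tag{8}$$

Using $\Pr(|z|>t)\le\min(1,2/(\pi t))$, we also have

$$\mathbb E\ln(1+\eta|z|)=\int_0^\infty\frac{\eta\Pr(|z|>t)}{1+\eta t}\,dt\le\eta+\frac{2\eta}\pi\ln\Big(1+\frac1\eta\Big)\le4\eta\ln n. \tag{9}$$

Combining (7)–(9) with the inequality $t\ge1+\ln t$ gives

$$\mathbb E_z(V_s')^{1/m}\ge V_s^{1/m}\Big(1+\frac\eta m\Big(\frac{\delta_{s,j}}8-4\ln n\Big)\Big).$$

*The expected gain.* By Lemma 3(ii), the average of $V_s^{1/m}\delta_{s,j}$ over $j$ is at least $d_s(h_y,F)/\sqrt m$. Summing over $s$, conditionally on the past,

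$$\mathbb E\Phi'-\Phi\ge\frac\eta m\Big(\frac{R_F(h_y)}{8\sqrt m}-4\bar\Phi\ln n\Big).$$

An update occurs only if $R_F(h_y)>\Lambda_{n,m}=40\sqrt m\,\bar\Phi\ln n$. Each update therefore gains at least $\eta\bar\Phi\ln n/m$ in conditional expectation. Since $0\le\Phi\le\bar\Phi$, the expected number of updates is at most $m/(\eta\ln n)\le3mn^2$. □

## 5. Multigrid Setup with Test Vectors

### 5.1 Crude models

For $0<\varepsilon<1$, call a stochastic matrix $\hat P$ an *$(\varepsilon,F)$-model* if $|\hat P-P|\le\varepsilon P$ entrywise and $\hat Pf_j=Pf_j$ for all $j$. The errors may otherwise be adversarial. Hats denote quantities computed in the model. By (2), $E=\hat P-P$ satisfies

$$\|Ee\|\le\varepsilon R_F(e). \tag{10}$$

**Theorem 2.** *Let $\hat P$ be an $(\varepsilon,F)$-model with $\tau=2\varepsilon\Lambda(F)<1$.*

*(a) For every $\gamma$ and every matrix $B$ with $\|I-\hat AB\|\le\zeta$, we have $\|I-AB\|\le(\zeta+\tau)/(1-\tau)$.*

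*(b) $|\hat q(s)/q(s)-1|\le\tau/(1-\tau)$ for every $s$.*

*(c) The commute times $\kappa(x,y)=h_y(x)+h_x(y)$ satisfy $|\kappa-\hat\kappa|\le2\tau\hat\kappa/(1-\tau)$.*

*Conversely, if $\varepsilon\Lambda(F)>4$, then some $(\varepsilon,F)$-model has $\hat q(s)/q(s)\notin[\frac12,2]$ for some $s$.*

**Proof.** (a) By (1) and (10), $X=\gamma EA^{-1}$ has norm at most $\tau$. Since $\hat A=(I-X)A$, we have $I-AB=(I-X)^{-1}(I-\hat AB-X)$.

(b) For every $e$,

$$\hat q^\top(I-P)e=\hat q^\top Ee. \tag{11}$$

Let $M=\max_s\hat q(s)/q(s)$. Taking $e=h_y$ and using (3) and (10) gives $|1-\hat q(y)/q(y)|\le M\tau$. Hence $M\le1/(1-\tau)$, and (b) follows.

(c) Let $\hat N(s)$ be the expected number of visits to $s$ before hitting $y$, for the model started at $x$. The expected number of visits to $s$ during a commute is $\hat\kappa(x,y)\hat q(s)$ (Aldous & Fill, 2002, Proposition 2.3). So $\hat N(s)\le M\hat\kappa(x,y)q(s)$.

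Off $y$, we have $(I-\hat P)(\hat h_y-h_y)=Eh_y$. Therefore

$$|\hat h_y(x)-h_y(x)|=\Big|\sum_s\hat N(s)(Eh_y)(s)\Big|\le M\tau\hat\kappa(x,y).$$

Exchange $x$ and $y$ and add the two bounds.

For the converse, choose $e$ with $\varepsilon R_F(e)>4\|(I-P)e\|$. By (2), there is a model with $(Ee)(s)=\varepsilon d_s(e,F)$ for all $s$. If $q/2\le\hat q\le2q$, then (11) gives $\varepsilon R_F(e)/2\le2\|(I-P)e\|$, a contradiction. □

With no test vectors, (5) and part (b) recover the classical first-order bound $2n\varepsilon$. Theorem 1 replaces $n$ by $\Lambda_n$, at the price of $\lceil\log_2n\rceil$ linear constraints per row.

Part (a) transfers any sufficiently contracting multigrid cycle $B$ from the model to the true chain. The iteration $v:=v+\alpha B(g-Av)$ is the mean dynamics of TD(0) with eligibility vector $B\mathbf 1_{s_t}/q(s_t)$. When $\zeta+2\tau<1$ and $0<\alpha\le1$, its residual contracts at a rate that does not depend on $\gamma$.

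There is also a version in the maximum norm. Put $X^*=\operatorname{diag}(q)^{-1}X^\top\operatorname{diag}(q)$, so that $\|X^*\|=\|X\|_\infty$ and $P^*$ is the reversed chain. Choose $F$ for $P^*$, and call $\hat P$ a *column model* if $\hat P^*$ is an $(\varepsilon,F)$-model of $P^*$. This means that $|\hat P-P|\le\varepsilon P$ and $\nu^\top\hat P=\nu^\top P$ for $\nu=q,qf_1,\dots,qf_m$. The adjoint of (a), with $\zeta=0$, then gives

$$\|\hat v-v\|_\infty\le\frac\tau{1-\tau}\|v\|_\infty$$

for every reward and every discount factor.

### 5.2 Finite horizons

Without test vectors, the usual bound on the $t$-step prediction error of a model is $\varepsilon t$. One fixed set of test vectors removes this growth, up to logarithms.

**Theorem 3.** *Let $P$ be irreducible and aperiodic, and let $T\ge1$. There is a family $F$ of $O(\log n\,\log(nT))$ test vectors such that*

$$\sum_{t=0}^{T-1}R_F(P^te)\le4\Lambda_{nT}\|e\|\quad\text{for all }e. \tag{12}$$

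*If $\tau=4\varepsilon\Lambda_{nT}<1$, every $(\varepsilon,F)$-model satisfies $\|\hat P^t-P^t\|\le\tau/(1-\tau)$ for all $t\le T$. With $F$ chosen for $P^*$, every column model satisfies*

$$\max_{t\le T}\ \max_x\sum_y|\hat P^t(x,y)-P^t(x,y)|\le\frac{\tau}{1-\tau}.$$

**Proof.** Consider the chain on $S\times\mathbb Z_T$ that moves from $(s,i)$ to $(s',i-1)$ with probability $P(s,s')$. It is irreducible because $P$ is aperiodic, and its stationary distribution is $q(s)/T$. Apply Theorem 1 with $m=\lceil\log_2(nT)\rceil$. Let $F_i$ be the restriction of the resulting test vectors to $S\times\{i\}$.

Given $e$ and $k\in\mathbb Z_T$, define $\bar e(s,k+t)=(P^te)(s)$ for $0\le t<T$. Its residual is $e-P^Te$ on slice $k$ and zero elsewhere, so it has norm at most $2\|e\|/T$. Its local error at $(s,i+1)$ is $d_s(\bar e(\cdot,i),F_i)$. Hence $\sum_tR_{F_{k+t}}(P^te)\le2\Lambda_{nT}\|e\|$. Averaging over $k$ gives

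$$\frac1T\sum_i\sum_{t<T}R_{F_i}(P^te)\le2\Lambda_{nT}\|e\|.$$

For each $y$, therefore, at least half of the slices $F_i$ satisfy (12) for $e=\mathbf 1_y$. So for any set of states $y$, some slice serves at least half of them. Consequently $\lfloor\log_2n\rfloor+1$ slices serve all $y$. Let $F$ be their union. The triangle inequality gives (12) for every $e$.

Now let $M=\max_{t\le T}\|\hat P^t\|$. The identity $\hat P^t-P^t=\sum_{i<t}\hat P^{t-1-i}EP^i$, together with (10) and (12), gives $\|\hat P^t-P^t\|\le M\tau$. Thus $M\le1+M\tau$, which proves the second claim. The last claim is its adjoint. □

### 5.3 Obtaining the test vectors from the model

Table 1 uses the entries of $P$. This can be avoided by computing the test vectors in the model while the discount factor is raised gradually. Continuation of this kind is used for M-matrix solvers by Ahmadinejad et al. (2019).

Suppose that we are given $\tilde P$ with $|\tilde P-P|\le\varepsilon_0P$, where $\varepsilon_0=1/(200\Lambda_n)$, and that we can multiply vectors by $P$ exactly. Let $\gamma_*\in(0,1)$ be the target discount factor. Put $H=1/(1-\gamma_*)$ and $\theta=1/\log_2(4n^2H)$.

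**Table 2: Setup from a crude estimate**

1. Set $\gamma=\min(\gamma_*,1/(2n))$ and let $F$ be empty.
2. Compute $PF$. Choose any stochastic $\hat P$ with $|\tilde P-\hat P|\le\varepsilon_0\hat P$ and $\hat PF=PF$.
3. If $\gamma=\gamma_*$, return $\hat P$.
4. Replace $F$ by the output of Table 1 for the chain $\gamma\hat P+(1-\gamma)\mathbf 1\mathbf 1^\top/n$, with $m=\lceil\log_2n\rceil$.
5. Set $\gamma:=\min(\gamma_*,\gamma^{1-\theta/2})$ and go to step 2.

Step 2 is one linear feasibility problem per row, and $P$ itself is feasible. Write $A_\gamma=I-\gamma P$, $\mu_\gamma^\top=\mathbf 1^\top A_\gamma^{-1}$ and $\|e\|_\gamma=\sum_s\mu_\gamma(s)|e(s)|$.

**Theorem 4.** *Under these assumptions the procedure makes $O(\log n\,\log^2(nH))$ products with $P$. It returns a model with $\|I-A_{\gamma_*}\hat A_{\gamma_*}^{-1}\|_{\gamma_*}\le1/7$.*

**Proof.** Let $L_\gamma(F)$ be the least constant such that

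$$\gamma\sum_s\mu_\gamma(s)d_s(e,F)\le L_\gamma(F)\|A_\gamma e\|_\gamma\quad\text{for all }e.$$

We show that $L_\gamma(F)\le8\Lambda_n$ whenever step 2 is reached.

*Initially*, $\gamma\le1/(2n)$, so $\gamma\mu_\gamma^\top P=\mu_\gamma^\top-\mathbf 1^\top\le\mathbf 1^\top$. The left side is then at most $\sum_s|e(s)|\le\|A_\gamma e\|_\gamma$.

*Step 2* produces an $(\varepsilon,F)$-model with $\varepsilon=2\varepsilon_0/(1-\varepsilon_0)\le1/(64\Lambda_n)$. By (2) and the invariant, $X=\gamma EA_\gamma^{-1}$ has $\|X\|_\gamma\le1/8$. Since $\hat A_\gamma=(I-X)A_\gamma$, this gives the asserted bound when $\gamma=\gamma_*$.

It also gives $\|\hat A_\gamma e\|_\gamma\le\frac98\|A_\gamma e\|_\gamma$. Moreover $\hat\mu_\gamma^\top=\mu_\gamma^\top(I-X)^{-1}$, so $|\hat\mu_\gamma-\mu_\gamma|\le\mu_\gamma/7$. Finally, $d_s\le\frac87\hat d_s$ for any test vectors. Multiplying these factors, every family $F'$ satisfies

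$$L_\gamma(F')\le\tfrac76\cdot\tfrac87\cdot\tfrac87\cdot\tfrac98\,\hat L_\gamma(F')\le2\hat L_\gamma(F').$$

*In step 4*, the chain is irreducible, its stationary distribution is proportional to $\hat\mu_\gamma$, and its local errors are at least $\gamma\hat d_s$. The residual of $e$ for this chain is $\hat A_\gamma e$ minus its stationary mean. Theorem 1 therefore gives $\hat L_\gamma(F)\le2\Lambda_n$ for the new $F$. Hence $L_\gamma(F)\le4\Lambda_n$.

*In step 5*, let $\gamma'$ be the new discount factor. The matrix $A_\gamma A_{\gamma'}^{-1}=I+(\gamma'-\gamma)PA_{\gamma'}^{-1}$ is nonnegative, and $\mu_\gamma^\top A_\gamma A_{\gamma'}^{-1}=\mu_{\gamma'}^\top$. Hence $\|A_\gamma e\|_\gamma\le\|A_{\gamma'}e\|_{\gamma'}$.

The function $\gamma\mu_\gamma(s)$ is a power series with nonnegative coefficients. It is therefore increasing, and its logarithm is convex in $\ln\gamma$. It is at least $1/(2n)$ at $\gamma$ and at most $2nH$ at $\sqrt\gamma$. Thus

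$$\gamma'\mu_{\gamma'}\le(4n^2H)^\theta\,\gamma\mu_\gamma=2\gamma\mu_\gamma .$$

So $L_{\gamma'}(F)\le2L_\gamma(F)\le8\Lambda_n$, as required.

Each pass but the last multiplies $\ln(1/\gamma)$ by $1-\theta/2$, and $\ln(1/\gamma_*)\ge1/H$. There are thus $O(\log^2(nH))$ passes. □

### 5.4 Aggregates and basis functions

If a row has at most $m+1$ successors, generic test vectors fit every function on them exactly. For sparse chains, Theorem 1 should therefore be applied to transitions over many steps.

Let $Q$ be an irreducible convex combination of $I,P,\dots,P^t$, and put $K=\max_{s,x}Q(s,x)/q(x)$. Informally, $K$ is the number of $t$-step neighborhoods needed to cover the state space. Let $F$ be the output of Table 1 for $Q$, with $m=\lceil\log_2n\rceil$.

We form aggregates by rejection sampling with shared randomness, as in Kleinberg and Tardos (2002). Draw independent landmarks $s_1,s_2,\ldots\sim q$ and independent uniform variables $u_1,u_2,\ldots\in[0,1]$. Assign each state $x$ to the first $i$ for which

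$$u_i\le\frac{Q(s_i,x)}{Kq(x)}.$$

Let $\mathcal V$ be the space of functions that are affine in $F$ on each aggregate. It is spanned by basis functions of which at most $m+1$ are nonzero at any state.

**Theorem 5.** *The expected number of aggregates is at most $K(2+\ln n)$. For every fixed $e$,*

$$\mathbb E\min_{c\in\mathcal V}\|e-c\|\le t\Lambda_n\|(I-P)e\|.$$

*In particular, for each reward in $[-1,1]$ and each discount factor, both value functions of Lemma 1 are approximated with expected error at most $4t\Lambda_n$.*

**Proof.** Each trial accepts $x$ with probability $1/K$. The largest index used thus exceeds $i$ with probability at most $n(1-1/K)^i$. Summing the minimum of this bound and 1 over $i$ gives the first claim.

The landmark of $x$ equals $s$ with probability $q(s)Q(s,x)/q(x)$. On an aggregate with landmark $s$, use the affine combination $p_s$ that best approximates $e$ under $Q(s,\cdot)$. The expected error is then

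$$\sum_sq(s)\sum_xQ(s,x)|e(x)-p_s(x)|\le\Lambda_n\|(I-Q)e\|\le t\Lambda_n\|(I-P)e\|.\qquad\square$$

This approximation property gives a two-grid method. Starting from $w$, draw fresh aggregates, add a correction $c\in\mathcal V$, and average the first $\nu$ value iterates, beginning with $w+c$. The resulting residual is

$$\nu^{-1}\big(I-(\gamma P)^\nu\big)(v-w-c),$$

whose norm is at most $2\|v-w-c\|/\nu$. Choose $c$ to minimize the norm of this residual, which is an $\ell_1$ regression with computable data. By (1) and Theorem 5, taking $\nu\ge8t\Lambda_n$ halves the expected residual in each cycle, for every $\gamma$.

## 6. Lower Bounds and an Illustrative Example

**Proposition 1.** *Let $F$ be any family of $m\ge0$ test vectors.*

*(a) For simple random walk on $\mathbb Z_L^{m+1}$ with $L\ge4$, we have $\Lambda(F)\ge n^{1/(m+1)}/(8(m+1))$.*

*(b) On the complete $(m+2)$-ary tree of depth $h\ge1$, let the chain move to a uniformly random child, and from a leaf to the root. Then $\Lambda(F)\ge h/2$.*

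**Proof.** (a) Put $d=m+1$, and let $a_1,\dots,a_d$ be the unit vectors. At each $s$, the $m$ vectors $(f_j(s+a_i)-f_j(s-a_i))_{i\le d}$ are orthogonal to some $b\in\mathbb R^d$ with $\|b\|_\infty=1$. By (2),

$$d_s(e,F)\ge\frac1{2d}\Big|\sum_ib_i\big(e(s+a_i)-e(s-a_i)\big)\Big|.$$

Apply this to the $2d$ functions $\cos(2\pi s_i/L)$ and $\sin(2\pi s_i/L)$. At every state, their local errors sum to at least $\sin(2\pi/L)/d$. Each of them has $\|(I-P)e\|\le(1-\cos(2\pi/L))/d$. Hence $\Lambda(F)\ge\cot(\pi/L)/(2d)\ge L/(8d)$.

(b) At each internal node, choose a nonzero vector $w$ on its children that is orthogonal to $\mathbf 1,f_1,\dots,f_m$. Scale it so that $\max w=\|w\|_\infty=1$. Multiplying the transition probabilities by $1+\varepsilon w$ gives an $(\varepsilon,F)$-model.

Following children with $w=1$ leads to a leaf $y$. Every return to the root takes $h+1$ steps, so $\hat q(y)=(1+\varepsilon)^hq(y)$. Compare with Theorem 2(b) and let $\varepsilon\to0$. □

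By (a), a polylogarithmic constant for all chains on at most $n$ states requires $\Omega(\log n/\log\log n)$ test vectors. By (b), with polylogarithmically many test vectors, the worst-case constant is $\Omega(\log n/\log\log n)$. The converse in Theorem 2 shows that these bounds also limit how crude a model may be.

To illustrate Theorem 5, take the lazy random walk on a cycle of $n$ states, with reward $\cos(2\pi s/n)$ and $\gamma=1-n^{-2}$. The value function is $\Theta(n^2)\cos(2\pi s/n)$. For $Q=P^t$ with $t=\lceil\sqrt n\rceil$, we have $K=O(n^{3/4})$. The theorem gives an expected $O(n^{3/4}\log^2n)$ basis functions and expected error $O(n^{1/2}\log^{5/2}n)$.

A function with $N=o(n)$ distinct values approximates this cosine with mean error $\Omega(1/N)$. Plain aggregation with the same number of basis functions therefore has error $\Omega(n^{5/4}/\log^2n)$, however the aggregates are chosen.

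## 7. Concluding Remarks

On every irreducible Markov chain, logarithmically many test vectors give second-order local approximation in the stationary mean. A model that is exact on these vectors needs only inverse polylogarithmic relative accuracy in its entries. The same estimate, applied to multi-step transitions, turns aggregates based on temporal proximity into basis functions that do not depend on the reward.

The results have clear limits. The constants are too large for direct practical use, and Table 1 requires a polynomial rather than a nearly linear amount of work. The models must have the correct support, and Table 2 uses exact products with $P$. We have not shown how to learn the test vectors from one trajectory. The cycle of Section 5.4 has only two levels and a nonlinear coarse problem. Finally, it remains open whether the best exponent for $m$ test vectors is $1/m$, $1/(m+1)$, or a value between them.
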